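\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithmic}
\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{assumption}{Assumption}
\newtheorem{algorithm}{Algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\blam}{\boldsymbol{\lambda}}
\newcommand{\eps}{\varepsilon}
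\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\rem}{\medskip\noindent\textbf{\textit{Remark:}} }

\title{Size-independent acceleration for smooth non-convex lattice energies using a discrete gradient scheme}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the cost of finding approximate stationary points of a non-convex energy whose $n$ unknowns lie on a $D$-dimensional grid and interact within a bounded distance. We assume bounded partial derivatives of orders two and three and an initial energy gap of order $n$. Descent methods then reduce the root mean square gradient to $\eps$ in $\mathcal{O}(n\eps^{-2})$ local operations, while the general bounds for accelerated methods are superlinear in $n$. We prove that $\mathcal{O}(n\eps^{-2+2/(D+8)})$ local operations suffice, and $\mathcal{O}(n\eps^{-2+2/(D+6)})$ if the fourth derivatives are also bounded. For the mean absolute gradient, the respective bounds are $\mathcal{O}(n\eps^{-7/4})$ and $\mathcal{O}(n\eps^{-5/3})$. The algorithm is an inertial Itoh--Abe scheme with a pixelwise speed limit and dry friction, applied to adaptively chosen tiles. For the root mean square gradient, no zero-respecting method that visits every pixel at every step can improve on $n\eps^{-2}$. The results apply to Euler's elastica with fixed smoothing and grid spacing, truncated outside a bounded range of grey values.
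\end{abstract}

\section{Introduction}

One can minimize a smooth energy $V:\R^n\to\R$ by following a dissipative differential equation, such as
\begin{align*}
\dot{\bu}=-\nabla V(\bu)\qquad\text{or}\qquad \ddot{\bu}+\frac{r}{t}\dot{\bu}=-\nabla V(\bu),
\end{align*}
with an integrator that retains the dissipation. Discrete gradient schemes \cite{itoh,mqr} are such integrators, and they were brought to image analysis in \cite{grimm}. Ringholm, Lazi\'c and Sch\"onlieb \cite{rls} applied the Itoh--Abe scheme to Euler's elastica. They showed that when each pixel interacts only with pixels within a fixed \textit{dependency radius}, the constant in the convergence rate does not depend on the number of pixels. Further rates are given in \cite{errs}.

In a large image the gap $\Delta=V(\bu^0)-\inf V$ is typically of order $n$, and accuracy is naturally measured per pixel. For a set $B$ of pixels we write
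\begin{align*}
|\bg|_{q,B}=\Big(\frac{1}{|B|}\sum_{i\in B}|g_i|^q\Big)^{1/q},
\end{align*}
and we omit $B$ when it is the whole image. The cases $q=2$ and $q=1$ give the root mean square and the mean absolute value. In these terms, the result of \cite{rls} is that $|\nabla V|_2\le\eps$ is reached in $\mathcal{O}(\eps^{-2})$ sweeps, or $\mathcal{O}(n\eps^{-2})$ single-pixel updates, however large the image is. It is natural to ask whether the exponent 2 can be lowered while the cost stays linear in $n$.

The general theory of non-convex acceleration does not answer this. If the Hessian is Lipschitz continuous, a gradient of Euclidean norm $\eta$ can be found with $\mathcal{O}(\Delta\eta^{-7/4})$ gradient evaluations \cite{guilty,lilin,ushiyama}. With Lipschitz third derivatives the count is $\mathcal{O}(\Delta\eta^{-5/3})$ up to a logarithm \cite{guilty}. Both exponents are optimal for deterministic first-order methods on general functions \cite{zhou}. Here, however, $\eta=\eps\sqrt n$ and a gradient costs $n$ local operations, which gives the second row of Table~\ref{tab:rates}. Once $n>\eps^{-2}$, these bounds are worse than that of plain descent. So is the bound for cubic Newton \cite{nesterovpolyak}, even if its subproblems could be solved in linear time.

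\begin{table}[ht]
\caption{Cost of reaching $|\nabla V|_q\le\eps$ on a $D$-dimensional grid, for fixed dependency radius and $\Delta=\mathcal{O}(n)$. The first three rows are for $q=2$, which implies $q=1$.}
\label{tab:rates}
\begin{center}
\begin{tabular}{lcc}
Bounded derivatives of orders & $2,3$ & $2,3,4$\\
\hline
Itoh--Abe scheme \cite{rls} & $n\,\eps^{-2}$ & $n\,\eps^{-2}$\\
Accelerated methods \cite{guilty,lilin}, logarithms omitted & $n^{9/8}\eps^{-7/4}$ & $n^{7/6}\eps^{-5/3}$\\
Cubic Newton \cite{nesterovpolyak}, at cost $n$ per step & $n^{5/4}\eps^{-3/2}$ & $n^{5/4}\eps^{-3/2}$\\
\hline
Theorem~\ref{thm:main}, $q=2$ & $n\,\eps^{-2+2/(D+8)}$ & $n\,\eps^{-2+2/(D+6)}$\\
Theorem~\ref{thm:main}, $q=2$, $D=2$ & $n\,\eps^{-9/5}$ & $n\,\eps^{-7/4}$\\
Theorems~\ref{thm:sweeps} and \ref{thm:main}, $q=1$ & $n\,\eps^{-7/4}$ & $n\,\eps^{-5/3}$
\end{tabular}
\end{center}
\end{table}

We prove the bounds in the lower half of the table. We know of no earlier bound for this class of energies that is linear in $n$ with an exponent below 2. The main result, Theorem~\ref{thm:main}, covers all $q\in[1,2]$ and meets the tolerance on every tile of a partition whose tile size is bounded independently of $n$. For $q=1$ the exponents are those of the general theory, and full sweeps attain them. For $q=2$ the ordering of the updates is decisive. Theorem~\ref{thm:lower} shows that any zero-respecting method, meaning one that moves a pixel only after some derivative has involved it, needs of the order of $\eps^{-2}$ steps in the worst case. Such a method can only gain by restricting its steps to part of the image. Adaptive steps and the effect of the ordering were both raised as open topics in \cite{rls}. We do not claim that our exponents are optimal.

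Two kinds of friction make the method work. The first is a speed limit, imposed on each pixel separately. It keeps the variation of the Hessian small while allowing all pixels to move at once. The second is dry friction, with the threshold at each pixel outside a chosen tile set equal to the size of the current gradient there. Distant pixels then stay at rest, and the gradient on the tile can be removed with little increase elsewhere. Both forces are monotone functions of the velocity, so they have a favourable sign in the energy estimate for the time-differenced scheme.

Several ingredients have earlier sources. The damping $r/t$ is that of \cite{sbc}, and the heavy-ball equation for non-convex problems is analyzed in \cite{okamura}. The closest algorithm is that of Ushiyama and Sato \cite{ushiyama}, who control the Euclidean norm of the velocity. Control of the Hessian in the maximum norm is used for convex problems in \cite{cmtv}, and inertial algorithms with dry friction are studied in \cite{adly}. Differentiating a wave equation with monotone damping in time is a classical device \cite{lions}. The use of extrapolated function values to exploit negative curvature and third-order smoothness follows \cite{guilty}. Keeping a list of regions with large residual is familiar from adaptive relaxation \cite{rude}. The lower bound places copies of the chain of \cite{lower} side by side.

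Section 2 introduces the scheme, proves the basic estimate for it and treats full sweeps. Section 3 contains the adaptive ordering, the main theorem, the lower bound and the application to Euler's elastica. The last section lists what remains open.

\section{Discrete gradient methods with friction}

The unknowns are indexed by the pixels of $\Omega=\prod_{j=1}^D\{1,\dots,n_j\}$, and $n=|\Omega|$. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_q$ for the unnormalized $\ell^q$ norm, and $\be_i$ for the basis vector of pixel $i$.

\begin{assumption}\label{ass}
Let $p\in\{2,3\}$. The function $V\in\mathcal{C}^{p+1}(\R^\Omega)$ is bounded from below and has dependency radius $R\in\mathbb{N}$, that is, $\partial_i\partial_jV\equiv0$ whenever $\|i-j\|_\infty>R$. All its partial derivatives of orders $2,\dots,p+1$ are bounded in absolute value by $M=(2R+1)^{-pD}$.
\end{assumption}

The value of $M$ is a normalization. Any other known bound is reduced to it by dividing $V$ by a constant, which rescales $\eps$ and $\Delta$ by that constant. A \textit{local operation} is the evaluation of one partial derivative $\partial_iV(\bu)$, the evaluation of one difference $V(\bu+\beta\be_i)-V(\bu)$, or one arithmetic operation on scalars. Each evaluation involves at most $(2R+1)^D$ pixels.

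By Assumption~\ref{ass},
\begin{align}
\sum_{i_2,\dots,i_l}\sup|\partial_{i_1}\partial_{i_2}\cdots\partial_{i_l}V|\le1\qquad(i_1\in\Omega,\ 2\le l\le p+1).\label{eq:schur}
\end{align}
Let $K^{(l)}$ be the matrix with entries $\sum_{i_3,\dots,i_l}\sup|\partial_{i_1}\cdots\partial_{i_l}V|$. It is symmetric and nonnegative with row sums at most 1, so its spectral norm is at most 1. Consequently
\begin{align}
|\nabla^lV(\bu)[\bh_1,\dots,\bh_l]|\le\|\bh_1\|\,\|\bh_2\|\prod_{j=3}^l\|\bh_j\|_\infty\qquad(2\le l\le p+1).\label{eq:multi}
\end{align}

Given an ordering $\prec$ of the pixels, the Itoh--Abe discrete gradient \cite{itoh} has the components
\begin{align*}
\overline\nabla V(\bu,\bu')_i=\int_0^1\partial_iV\Big(\bu+\sum_{j\prec i}(u'_j-u_j)\be_j+t(u_i'-u_i)\be_i\Big)\,\mathrm{d}t.
\end{align*}
These are difference quotients of $V$, and they telescope to give $\ip{\overline\nabla V(\bu,\bu')}{\bu'-\bu}=V(\bu')-V(\bu)$. Let $T(\bx)$ be the matrix with entries $\partial_i\partial_jV(\bx)$ for $j\prec i$, entries $\frac12\partial_i^2V(\bx)$ on the diagonal, and zeros elsewhere. Then $T+T^\top=\nabla^2V$, and $\|T\|\le1$ because $|T_{ij}|\le K^{(2)}_{ij}$. Reversing the ordering replaces $T$ by $T^\top$.

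\begin{lemma}\label{lem:lin}
Let Assumption~\ref{ass} hold, let $\bx,\bu,\bu'\in\R^\Omega$, and set $h_i=\max\{|u_i-x_i|,|u'_i-x_i|\}$. Then
\begin{align*}
\big\|\overline\nabla V(\bu,\bu')-\nabla V(\bx)-T(\bx)^\top(\bu-\bx)-T(\bx)(\bu'-\bx)\big\|\le\tfrac12\|\bh\|_\infty\|\bh\|.
\end{align*}
\end{lemma}
\begin{proof}
Expand the integrand of $\overline\nabla V(\bu,\bu')_i$ to first order at $\bx$. The constant and linear terms integrate to the stated expression. The argument of the integrand differs from $\bx$ by at most $h_j$ in coordinate $j$, so the remainder is at most $\frac12\|\bh\|_\infty(K^{(3)}\bh)_i$. The claim follows from $\|K^{(3)}\|\le1$.
\end{proof}

\subsection{The algorithm}

Choose friction thresholds $\lambda_i\ge0$ and a speed limit $\sigma>0$, and define
\begin{align*}
\psi(\bd)=\sum_i\psi_i(d_i),\qquad
\psi_i(\beta)=\begin{cases}\lambda_i|\beta|,&|\beta|\le\sigma,\\+\infty,&|\beta|>\sigma.\end{cases}
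\end{align*}
We discretize the inclusion $\ddot\bu+\frac rt\dot\bu+\partial\psi(\dot\bu)+\nabla V(\bu)\ni0$. With $t_k=k+r$, $\theta_k=k/t_k$ and $\bv^0=0$, the scheme is
\begin{align}
\bd^k:=\bu^{k+1}-\bu^k&=\tfrac12(\theta_k\bv^k+\bv^{k+1}),\label{eq:pos}\\
\bv^{k+1}-\theta_k\bv^k&=-\bG^k-\bF^k,\qquad\bF^k\in\partial\psi(\bd^k).\label{eq:vel}
\end{align}
Here $\bG^k$ approximates $\overline\nabla V(\bu^k,\bu^{k+1})$, taken in the ordering $\prec$ for even $k$ and in the reverse ordering for odd $k$. The alternation cancels the skew-symmetric part of $T$ to leading order.

The equations are solved one pixel at a time. Suppose that the sweep has reached pixel $i$ and that the current image is $\bx$. Let $\gamma(\beta)=(V(\bx+\beta\be_i)-V(\bx))/\beta$, with $\gamma(0)=\partial_iV(\bx)$. With the exact discrete gradient, $\beta=d_i^k$ would solve
\begin{align*}
0\in2(\beta-\theta_kv_i^k)+\gamma(\beta)+\partial\psi_i(\beta).
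\end{align*}
Because of the speed limit, no root finding is needed. By \eqref{eq:schur}, $|\gamma'|\le\frac12$ and $|\gamma''|\le\frac13$. We replace $\gamma$ by its affine interpolant at $0$ and $\sigma$, so that $G_i^k=\gamma(0)+\kappa\beta$ and
\begin{align}
\beta=\operatorname{sign}(\xi)\min\Big\{\sigma,\frac{(|\xi|-\lambda_i)_+}{2+\kappa}\Big\},\qquad
\xi=2\theta_kv_i^k-\gamma(0),\qquad\kappa=\frac{\gamma(\sigma)-\gamma(0)}{\sigma}.\label{eq:beta}
\end{align}
The interpolation error is at most $\frac16|\beta||\beta-\sigma|$, and therefore
\begin{align}
\|\bG^k-\overline\nabla V(\bu^k,\bu^{k+1})\|\le\tfrac13\sigma\|\bd^k\|.\label{eq:inexact}
\end{align}
A run of $N+1$ sweeps, followed by an inspection of some extrapolated points, is called an \textit{epoch}. We use the notation
\begin{align*}
\bar\bu^k=\tfrac12(\bu^k+\bu^{k+1}),\qquad\bw^k=\bu^{k+1}-\bu^{k-1}=\bd^k+\bd^{k-1}.
\end{align*}

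\begin{algorithm}[DG-EPOCH]\label{alg:epoch}
\leavevmode\normalfont
\begin{algorithmic}
\STATE Given $\bu^0$, $\blam\ge0$ and an integer $N\ge r$, set $\sigma=N^{p-5}$, $\bv^0=0$ and $\bx=\bu^0$.
\FOR{$k=0,\dots,N$}
\FOR{$i\in\Omega$, in the ordering $\prec$ if $k$ is even and in reverse if $k$ is odd}
\STATE Compute $\beta$ from \eqref{eq:beta}. Set $\bx=\bx+\beta\be_i$ and $v_i^{k+1}=2\beta-\theta_kv_i^k$.
\ENDFOR
\STATE $\bu^{k+1}=\bx$
\ENDFOR
\STATE Let $\hat\bu$ have least energy among $\bu^0,\dots,\bu^{N+1}$ and the points $\bar\bu^k+jN\bw^k$, $1\le k\le N$, $j=\pm1,\pm2$.
\STATE Return the iterates $\bu^k$, the point $\hat\bu$ and the gain $\delta=V(\bu^0)-V(\hat\bu)\ge0$.
\end{algorithmic}
\end{algorithm}

The difference in energy between two images is a sum of single-pixel differences, one for each pixel where they differ. An epoch thus costs $\mathcal{O}(nN)$ local operations.

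\subsection{Convergence}

The following lemma bounds the gradient at some iterate by the gain of the epoch. It puts no upper bound on the gain, which may be of order $n$.

\begin{lemma}\label{lem:epoch}
There are absolute constants $r\in\mathbb{N}$ and $C$ with the following property. If Assumption~\ref{ass} holds, then for every ordering, every $\bu^0$, every $\blam\ge0$ and every $N\ge r$, all iterates of Algorithm~\ref{alg:epoch} satisfy $V(\bu^k)\le V(\bu^0)$. Moreover, there are an index $1\le k\le N$ and nonnegative vectors $\bz,\bff$ such that
\begin{align*}
|\partial_iV(\bu^k)|\le\lambda_i+z_i+f_i\quad\text{for all }i\in\Omega,\qquad
\|\bz\|\le\frac{C\sqrt\delta}{N},\qquad\|\bff\|_1\le\frac{C\delta}{N\sigma}.
\end{align*}
\end{lemma}
\begin{proof}
Let $N\ge r\ge4$. We fix $r$ at the end. Until then $C$ and $\mathcal{O}(\cdot)$ refer to absolute constants, and $C_r$ to constants that depend only on $r$. For $0\le k\le N$ we have
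\begin{align*}
1-\theta_k=\frac r{t_k},\qquad\frac1N\le\frac2{t_k},\qquad\sigma\le\frac1{N^2}\le\frac4{t_k^2}\le\frac1{t_k},\qquad\|\bd^k\|_\infty\le\sigma.
\end{align*}

\medskip\noindent\textit{Step 1: Dissipation.}
Put $f_i^k=(|F_i^k|-\lambda_i)_+$. The convex conjugate of $\psi$ satisfies $\psi^*(\bF^k)=\sigma\|\bff^k\|_1$, so
$\ip{\bF^k}{\bd^k}=\psi(\bd^k)+\psi^*(\bF^k)\ge\sigma\|\bff^k\|_1$.
Take the inner product of \eqref{eq:vel} with \eqref{eq:pos}, and use \eqref{eq:inexact} and $\|\bd^k\|^2\le\frac12(\|\bv^k\|^2+\|\bv^{k+1}\|^2)$. For $H_k=V(\bu^k)+(\frac12-\frac\sigma6)\|\bv^k\|^2$ this gives
\begin{align*}
H_k-H_{k+1}\ge\Big(\frac{1-\theta_k^2}{2}-\frac\sigma3\Big)\|\bv^k\|^2+\sigma\|\bff^k\|_1\ge\frac{\|\bv^k\|^2}{t_k}+\sigma\|\bff^k\|_1.
\end{align*}
We have $H_0=V(\bu^0)$ and $V(\bu^k)\ge V(\bu^0)-\delta$. It follows that $V(\bu^k)\le V(\bu^0)$ and $\|\bv^k\|^2\le3\delta$ for $k\le N+1$, and that the right-hand sides sum to at most $\delta$. For $1\le k\le N$, let $y_k$ be the largest of the norms $\|\bv^j\|$ with $k-1\le j\le\min\{k+2,N+1\}$. Then $\|\bd^j\|\le y_k$ whenever $|j-k|\le1$ and $j\le N$, and
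\begin{align}
y_k^2\le3\delta,\qquad\sum_{k=1}^N\frac{y_k^2}{t_k}\le C\delta,\qquad\sigma\sum_{k=0}^N\|\bff^k\|_1\le\delta.\label{eq:diss}
\end{align}
Since $\|\nabla^2V\|\le1$, we also have
\begin{align}
V(\bar\bu^k)\le\tfrac12\big(V(\bu^k)+V(\bu^{k+1})\big)+\tfrac18\|\bd^k\|^2\le\tfrac12(H_k+H_{k+1})\le V(\bu^0).\label{eq:mid}
\end{align}

\medskip\noindent\textit{Step 2: The extrapolated points.}
For $1\le k\le N$ let $\varphi_k(t)=V(\bar\bu^k+t\bw^k)-V(\bar\bu^k)$. By \eqref{eq:mid} and the definition of $\delta$, we have $\varphi_k\ge-\delta$ at $\pm N$ and $\pm2N$. For both values of $p$ we have $\sigma^{p-1}=N^{-p-1}$, so \eqref{eq:multi} and \eqref{eq:diss} give
\begin{align}
|\varphi_k^{(p+1)}|\le(2\sigma)^{p-1}\|\bw^k\|^2\le C\delta N^{-p-1}.\label{eq:top}
\end{align}
Taylor expansion of $\varphi_k(N)+\varphi_k(-N)\ge-2\delta$ shows that, for an absolute constant $C_0$,
\begin{align*}
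Q_k:=\tfrac12\varphi_k''(0)+C_0\delta N^{-2}\ge0.
\end{align*}
We claim that
\begin{align}
|\varphi_k''(0)-\varphi_k''(-\tfrac12)|\le C\big(Q_kN^{-1}+\delta N^{-3}\big).\label{eq:pump}
\end{align}
For $p=2$ this follows from \eqref{eq:top}. For $p=3$, let $\omega(t)=\varphi_k'(0)t+\frac16\varphi_k'''(0)t^3$. The inequalities $\varphi_k(\pm t)\ge-\delta$ and \eqref{eq:top} give $|\omega(t)|\le t^2Q_k+C\delta$ for $t=N$ and $t=2N$. Since $\omega(2N)-2\omega(N)=N^3\varphi_k'''(0)$, we get $|\varphi_k'''(0)|\le6Q_k/N+C\delta/N^3$. Together with \eqref{eq:top}, this proves \eqref{eq:pump}.

\medskip\noindent\textit{Step 3: The gradient.}
For $1\le k\le N$ define
\begin{align*}
\bpi^k=\bv^{k+1}-\bv^{k-1},\qquad\ba^k=\bd^k-\bd^{k-1},\qquad\bz^k=2\nabla V(\bu^k)+\bF^{k-1}+\bF^k,
\end{align*}
and set
\begin{align*}
X=\sum_{k=1}^Nt_k\|\bpi^k\|^2,\qquad Y=\sum_{k=1}^Nt_kQ_k,\qquad Z=t_N^2\|\bpi^N\|^2.
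\end{align*}
Sweeps $k-1$ and $k$ use opposite orderings. Lemma~\ref{lem:lin} at $\bx=\bu^k$ and \eqref{eq:inexact} therefore give
\begin{align*}
\bG^{k-1}+\bG^k=2\nabla V(\bu^k)+T\ba^k+\mathcal{O}(\sigma y_k),
\end{align*}
where $T=T(\bu^k)$ refers to the ordering of sweep $k$ and the error is measured in the Euclidean norm. From \eqref{eq:pos} and \eqref{eq:vel},
\begin{align*}
2\ba^k&=\bpi^k-(1-\theta_k)\bv^k+(1-\theta_{k-1})\bv^{k-1},\\
-(\bG^{k-1}+\bG^k+\bF^{k-1}+\bF^k)&=\bpi^k+(1-\theta_k)\bv^k+(1-\theta_{k-1})\bv^{k-1}.
\end{align*}
Combining the three relations and using \eqref{eq:diss}, we find
\begin{align}
\|\ba^k\|+\|\bz^k\|\le2\|\bpi^k\|+C_r\frac{y_k}{t_k},\qquad
\sum_{k=1}^Nt_k\big(\|\ba^k\|^2+\|\bz^k\|^2\big)\le CX+C_r\delta.\label{eq:res}
\end{align}
The next two steps serve to show that $X\le C_r\delta$.

\medskip\noindent\textit{Step 4: The differenced scheme.}
Let $1\le k\le N-1$ and $\tilde\bpi^k=\theta_{k+1}\bv^{k+1}-\theta_{k-1}\bv^{k-1}$. Subtracting the equations of sweep $k-1$ from those of sweep $k+1$ gives
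\begin{align}
\bw^{k+1}-\bw^k=\bd^{k+1}-\bd^{k-1}&=\tfrac12(\tilde\bpi^k+\bpi^{k+1}),\label{eq:dpos}\\
\bpi^{k+1}-\tilde\bpi^k&=-(\bG^{k+1}-\bG^{k-1})-(\bF^{k+1}-\bF^{k-1}).\label{eq:dvel}
\end{align}
These two sweeps use the same ordering. With $T=T(\bar\bu^k)$ for that ordering, Lemma~\ref{lem:lin} at $\bx=\bar\bu^k$ and \eqref{eq:inexact} give
\begin{align*}
\bG^{k+1}-\bG^{k-1}=T^\top\bw^k+T\bw^{k+1}+\mathcal{O}(\sigma y_k).
\end{align*}
Since $T+T^\top=\nabla^2V(\bar\bu^k)$ and $\bar\bu^k=\bar\bu^{k+1}-\frac12\bw^{k+1}$,
\begin{align*}
\ip{T^\top\bw^k+T\bw^{k+1}}{\bw^{k+1}-\bw^k}=\tfrac12\varphi_{k+1}''(-\tfrac12)-\tfrac12\varphi_k''(0).
\end{align*}
Monotonicity of $\partial\psi$ gives $\ip{\bF^{k+1}-\bF^{k-1}}{\bd^{k+1}-\bd^{k-1}}\ge0$. Now take the inner product of \eqref{eq:dvel} with \eqref{eq:dpos} and apply \eqref{eq:pump}. For $E_k=\frac12\|\bpi^k\|^2+Q_k\ge0$ we obtain
\begin{align*}
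E_{k+1}-E_k\le\tfrac12\big(\|\tilde\bpi^k\|^2-\|\bpi^k\|^2\big)+C\Big(\frac{Q_{k+1}}N+\frac\delta{N^3}\Big)+C\sigma y_k\big(\|\tilde\bpi^k\|+\|\bpi^{k+1}\|\big).
\end{align*}
The vector $\tilde\bpi^k$ equals the convex combination $\theta_{k+1}\bpi^k+(1-\theta_{k+1})\,2\bv^{k-1}/t_{k-1}$. Hence
\begin{align*}
\|\tilde\bpi^k\|^2-\|\bpi^k\|^2\le-\frac r{t_{k+1}}\|\bpi^k\|^2+C_r\frac{y_k^2}{t_k^3},\qquad\|\tilde\bpi^k\|\le\|\bpi^k\|+C\frac{y_k}{t_k}.
\end{align*}
By $\sigma\le4/t_k^2$ and Young's inequality, the term containing $\sigma$ is at most $C(E_k+E_{k+1})/t_k+Cy_k^2/t_k^3$. Multiplying by $t_{k+1}^2$, we arrive at
\begin{align*}
t_{k+1}^2E_{k+1}-t_k^2E_k\le-\frac r2t_k\|\bpi^k\|^2+Ct_k(E_k+E_{k+1})+C_r\frac{y_k^2}{t_k}+C\frac\delta N.
\end{align*}
We sum this over $1\le k\le N-1$. At the ends, $E_1\le C\delta$ and $t_N^2E_N\ge Z/2$. The term of $X$ missing from the sum satisfies $\frac r2t_N\|\bpi^N\|^2\le Z/4$, because $t_N\ge2r$. Thus
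\begin{align}
\frac Z4+\frac r2X\le C(X+Y)+C_r\delta.\label{eq:first}
\end{align}

\medskip\noindent\textit{Step 5: The curvature terms.}
For $2\le k\le N$ we take the inner product of
\begin{align*}
2\big(\nabla V(\bu^k)-\nabla V(\bu^{k-1})\big)+(\bF^k-\bF^{k-2})=\bz^k-\bz^{k-1}
\end{align*}
with $\bd^k$. With $A=\nabla^2V(\bar\bu^k)$, the first term gives, by \eqref{eq:multi},
\begin{align*}
2\ip{A\bd^{k-1}}{\bd^k}+\mathcal{O}(\sigma y_k^2)
=\tfrac12\ip{A\bw^k}{\bw^k}-\tfrac12\ip{A\ba^k}{\ba^k}+\mathcal{O}(\sigma y_k^2)
\ge Q_k-\tfrac12\|\ba^k\|^2-\frac{C\delta}{N^2}.
\end{align*}
Since $\bd^k\in\partial\psi^*(\bF^k)$, the second term gives at least $\psi^*(\bF^k)-\psi^*(\bF^{k-2})$. With $b_k=\ip{\bz^k}{\bd^k}$, the right-hand side gives $b_k-b_{k-1}-\ip{\bz^{k-1}}{\ba^k}$. Therefore
\begin{align*}
Q_k\le b_k-b_{k-1}+\sigma\big(\|\bff^{k-2}\|_1-\|\bff^k\|_1\big)+\|\ba^k\|^2+\|\bz^{k-1}\|^2+C\delta N^{-2}.
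\end{align*}
Multiply by $t_k$ and sum by parts. From \eqref{eq:diss}, \eqref{eq:res} and $|b_k|\le t_k\|\bz^k\|^2+y_k^2/t_k$ we get
\begin{align*}
\sum_{k=2}^Nt_k(b_k-b_{k-1})&=t_Nb_N-t_1b_1-\sum_{k=1}^{N-1}b_k\le C\sqrt{Z\delta}+CX+C_r\delta,\\
\sigma\sum_{k=2}^Nt_k\big(\|\bff^{k-2}\|_1-\|\bff^k\|_1\big)&\le t_3\,\sigma\sum_{k=0}^N\|\bff^k\|_1\le C_r\delta.
\end{align*}
The remaining terms are covered by \eqref{eq:res}, and $t_1Q_1\le C_r\delta$. This proves
\begin{align}
Y\le CX+C\sqrt{Z\delta}+C_r\delta.\label{eq:second}
\end{align}

\medskip\noindent\textit{Step 6: Choice of $r$ and $k$.}
Insert \eqref{eq:second} in \eqref{eq:first}, and absorb the square root into $Z/4$ and $C_r\delta$ by Young's inequality. The result is $\frac r2X\le C_1X+C_r\delta$ with $C_1$ absolute. We fix an integer $r\ge\max\{4,2C_1+2\}$, so that $X\le C\delta$. By \eqref{eq:diss} and \eqref{eq:res},
\begin{align*}
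\sum_{k=1}^N\Big(t_k\|\bz^k\|^2+\sigma\|\bff^{k-1}+\bff^k\|_1\Big)\le C\delta.
\end{align*}
Some index $k\ge N/2$ contributes at most $C\delta/N$ to this sum. For this index, take $z_i=\frac12|z_i^k|$ and $\bff=\frac12(\bff^{k-1}+\bff^k)$. The claim follows from the definition of $\bz^k$ and from $|F_i^j|\le\lambda_i+f_i^j$.
\end{proof}

From now on $r$ is the constant of Lemma~\ref{lem:epoch}. Our first application uses full sweeps and no dry friction.

\begin{theorem}\label{thm:sweeps}
Let Assumption~\ref{ass} hold, let $0<\eps\le1$, and put $\alpha=1/(6-p)$. Run Algorithm~\ref{alg:epoch} repeatedly with $\blam=0$ and $N=\lceil C_2\eps^{-\alpha}\rceil$, starting each epoch at the point $\hat\bu$ of the previous one. For suitable absolute constants $C_2$ and $C$, an iterate with $|\nabla V|_1\le\eps$ is produced within
\begin{align*}
C\Big(\eps^{-\alpha}+\frac\Delta n\,\eps^{-2+\alpha}\Big)
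\end{align*}
sweeps. The exponent $2-\alpha$ equals $7/4$ for $p=2$ and $5/3$ for $p=3$.
\end{theorem}
\begin{proof}
The gains of successive epochs add up to at most $\Delta$. One of the first $1+\lfloor\Delta/(n\sigma^2)\rfloor$ epochs therefore has $\delta\le n\sigma^2$. By Lemma~\ref{lem:epoch}, it contains an iterate with
\begin{align*}
|\nabla V|_1\le\frac{\|\bz\|}{\sqrt n}+\frac{\|\bff\|_1}n\le C\frac\sigma N=CN^{-1/\alpha}.
\end{align*}
This is at most $\eps$ if $C_2\ge r$ is large enough. Each epoch has $N+1$ sweeps, and $N/\sigma^2=N^{2/\alpha-1}\le C\eps^{-2+\alpha}$.
\end{proof}

\rem So far the grid has entered only through \eqref{eq:schur}. After normalization, Theorem~\ref{thm:sweeps} therefore holds for every interaction graph of bounded degree.

\section{Adaptive ordering for imaging problems}

The vector $\bff$ in Lemma~\ref{lem:epoch} is controlled in $\ell^1$ only. It may be concentrated on a few pixels, which then dominate the root mean square gradient. We deal with this by running epochs only where the gradient is large. In this section, constants may depend on $D$ and $R$.

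\subsection{Decoupling by dry friction}

Colour each pixel by the residues of its coordinates modulo $R+1$. There are $(R+1)^D$ colours, and distinct pixels of one colour do not interact. We let $\prec$ run through the colours one after another, so that a sweep consists of $(R+1)^D$ \textit{passes}. The updates within a pass can be made in parallel.

Put $\ell=(N+2)R(R+1)^D$. Split each axis of $\Omega$ into intervals with lengths between $\ell$ and $2\ell$, leaving it whole if $n_j<\ell$. The products of these intervals are the \textit{tiles}. With $m=\prod_j\min\{\ell,n_j\}$, every tile $B$ satisfies
\begin{align}
m\le|B|\le2^Dm,\qquad\text{and}\qquad m\le CN^D.\label{eq:tiles}
\end{align}
Let $B^+$ be the union of $B$ and the tiles adjacent to it, diagonals included. It consists of at most $3^D$ tiles and contains all pixels within distance $\ell$ of $B$ in the maximum norm. By an \textit{epoch on $B$ from $\bu$} we mean Algorithm~\ref{alg:epoch} with $\bu^0=\bu$ and
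\begin{align*}
\lambda_i=0\quad(i\in B),\qquad\lambda_i=|\partial_iV(\bu)|\quad(i\notin B).
\end{align*}

\begin{lemma}\label{lem:local}
Let Assumption~\ref{ass} hold. If $\bx$ is an iterate or an extrapolated point of an epoch on $B$ from $\bu$, then $x_i=u_i$ and $\partial_iV(\bx)=\partial_iV(\bu)$ for all $i\notin B^+$. The epoch can be carried out in $CNm$ local operations.
\end{lemma}
\begin{proof}
Suppose that pixel $i\notin B$ is about to be updated, and that no pixel within distance $R$ of it, itself included, has moved so far. Then $v_i^k=0$ and $\gamma(0)=\partial_iV(\bu)$. In \eqref{eq:beta} we have $|\xi|=\lambda_i$, so $\beta=0$. Pixels of one colour are more than $R$ apart, so a pass increases the largest distance from $B$ to a moved pixel by at most $R$. All moved pixels are thus within distance $(N+1)R(R+1)^D\le\ell-R$ of $B$. The iterates and the extrapolated points differ from $\bu$ only at moved pixels, which proves the first claim. The whole computation can therefore be restricted to $B^+$, and $|B^+|\le6^Dm$.
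\end{proof}

Fix $q\in[1,2]$ and a tolerance $\eps$. With $\nabla_BV$ denoting the restriction of the gradient to $B$, define
\begin{align*}
\eta=\eps m^{1/q},\qquad\Psi(\bu)=\sum_{\text{tiles }B}\min\big\{\eta,\|\nabla_BV(\bu)\|_q\big\}.
\end{align*}
Each iteration of the following algorithm will reduce either $V$ or $\Psi$ by a definite amount.

\begin{algorithm}[DG-TILE]\label{alg:tile}
\leavevmode\normalfont
\begin{algorithmic}
\STATE Given an image $\bu$ and $q$, $\eps$, $N$, $c$, set $\delta_0=cN^2\eps^2m$.
\WHILE{some tile $B$ has $\|\nabla_BV(\bu)\|_q>\eta$}
\STATE Choose any such $B$ and run an epoch on $B$ from $\bu$.
\IF{$\delta>\delta_0$}
\STATE $\bu=\hat\bu$
\ELSE
\STATE $\bu=\bu^k$, where $k\in\{1,\dots,N\}$ minimizes $\Psi(\bu^k)$
\ENDIF
\ENDWHILE
\end{algorithmic}
\end{algorithm}

\subsection{Effect of the ordering on complexity}

We can now prove the main result. As before, $\Delta$ is the energy gap of the initial image. The algorithm does not need to know it.

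\begin{theorem}\label{thm:main}
There are constants $c,C>0$, depending only on $D$ and $R$, with the following property. Let Assumption~\ref{ass} hold, let $1\le q\le2$ and $0<\eps\le1$, and put
\begin{align*}
\alpha=\frac1{6-p+D(1-1/q)}.
\end{align*}
For every integer $N$ with $r\le N\le r\eps^{-\alpha}$, Algorithm~\ref{alg:tile} never increases $V(\bu)$ and stops after at most
\begin{align}
C\Big(nN+\frac\Delta{N\eps^2}\Big)\label{eq:cost}
\end{align}
local operations. Its output satisfies $|\nabla V(\bu)|_{q,B}\le\eps$ on every tile $B$, and hence $|\nabla V(\bu)|_q\le\eps$. For $N=\lfloor r\eps^{-\alpha}\rfloor$ the cost is at most
\begin{align*}
C\big(n\,\eps^{-\alpha}+\Delta\,\eps^{-2+\alpha}\big).
\end{align*}
\end{theorem}
\begin{proof}
The energy does not increase, by Lemma~\ref{lem:epoch} and the definition of $\hat\bu$. If the algorithm stops, the claimed accuracy follows from $|B|\ge m$. It remains to bound the number of iterations.

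An iteration with $\delta>\delta_0$ lowers $V$ by more than $\delta_0$, so there are at most $\Delta/\delta_0$ of these. By Lemma~\ref{lem:local}, each of them changes at most $3^D$ terms of $\Psi$, and so raises $\Psi$ by at most $3^D\eta$.

Consider next an iteration on $B$ with $\delta\le\delta_0$, and let $k$, $\bz$ and $\bff$ be given by Lemma~\ref{lem:epoch}. On any tile $B'$, H\"older's inequality and \eqref{eq:tiles} give
\begin{align*}
\|\bz_{B'}\|_q\le(2^Dm)^{1/q-1/2}\,\frac{C\sqrt{\delta_0}}N\le C\sqrt c\,\eta.
\end{align*}
Since $N/\sigma=N^{6-p}$, $m\le CN^D$ and $\eps N^{1/\alpha}\le r^{1/\alpha}\le C$, we also have
\begin{align*}
\|\bff_{B'}\|_q\le\|\bff\|_1\le\frac{C\delta_0}{N\sigma}=Cc\,\eta\cdot\eps N^{6-p}m^{1-1/q}\le Cc\,\eta\cdot\eps N^{1/\alpha}\le Cc\,\eta.
\end{align*}
We fix $c$ so small that these two bounds add up to at most $\frac12 3^{-D}\eta$. The choice of $\blam$ then yields
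\begin{align*}
\|\nabla_BV(\bu^k)\|_q\le\tfrac12 3^{-D}\eta,\qquad
\|\nabla_{B'}V(\bu^k)\|_q\le\|\nabla_{B'}V(\bu)\|_q+\tfrac12 3^{-D}\eta\quad(B'\ne B).
\end{align*}
The tile $B$ contributed $\eta$ to $\Psi(\bu)$, and the terms of tiles outside $B^+$ are unchanged. Thus $\Psi(\bu^k)\le\Psi(\bu)-\eta/2$, and the iterate selected by the algorithm does at least as well.

We always have $0\le\Psi\le\eta n/m$. The number of iterations with $\delta\le\delta_0$ is therefore at most $2n/m+2\cdot3^D\Delta/\delta_0$, and the total number of iterations is at most $C(n/m+\Delta/\delta_0)$.

We keep a list of the tiles that violate the tolerance, which takes $Cn$ local operations to set up. By Lemma~\ref{lem:local}, an epoch, the comparison of the values $\Psi(\bu^k)$ and the update of the list involve only $B^+$, and together they cost at most $CNm$ local operations. Multiplying by the number of iterations gives \eqref{eq:cost}.
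\end{proof}

\rem For $q=2$ we have $\alpha=2/(D+8)$ if $p=2$ and $\alpha=2/(D+6)$ if $p=3$. These are the entries of Table~\ref{tab:rates}. The smallest choice $N=r$ gives $C(n+\Delta\eps^{-2})$, the order found in \cite{rls}.

\medskip
The freedom in $N$ also gives a result under the Polyak--\L{}ojasiewicz inequality with constant $\mu$. In that case, the rates of \cite{rls,errs} amount to $\mathcal{O}(n\mu^{-1}\log(1/\zeta))$ updates for a reduction of the energy gap by a factor $\zeta$.

\begin{corollary}\label{cor:pl}
Let Assumption~\ref{ass} hold with $\Delta\le n$, and suppose that $\|\nabla V\|^2\ge2\mu(V-\inf V)$ everywhere, for a known $\mu\in(0,1]$. Let $\alpha$ be the exponent of Theorem~\ref{thm:main} for $q=2$. For $0<\zeta\le\frac12$, an image with $V-\inf V\le\zeta n$ can be computed in
\begin{align*}
Cn\big(\mu^{-1+\alpha/2}+\mu^{-1/2}\log(1/\zeta)\big)
\end{align*}
local operations.
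\end{corollary}
\begin{proof}
For $j=0,1,\dots$, apply Algorithm~\ref{alg:tile} to the current image with $q=2$,
\begin{align*}
\eps_j=(2^{-j}\mu)^{1/2},\qquad N_j=\big\lfloor r\min\{\mu^{-1/2},\eps_j^{-\alpha}\}\big\rfloor.
\end{align*}
After stage $j$ the gap is at most $n\eps_j^2/(2\mu)=2^{-j-1}n$, so stage $j$ starts with a gap of at most $2^{-j}n$. By \eqref{eq:cost} it costs at most
$Cn(N_j+1/(\mu N_j))\le Cn(\mu^{-1/2}+\mu^{-1}\eps_j^\alpha)$.
Sum this over the first $\lceil\log_2(1/\zeta)\rceil$ stages and use $\sum_j\eps_j^\alpha\le C\mu^{\alpha/2}$.
\end{proof}

We next show why full sweeps are not enough for $q=2$. Following \cite{lower}, call a sequence $\bx^0=0,\bx^1,\dots$ \textit{zero-respecting} for a smooth $V$ if $x_i^k\ne0$ only when some partial derivative of $V$ involving pixel $i$, of any order, is nonzero at one of $\bx^0,\dots,\bx^{k-1}$. Gradient descent and the usual momentum methods generate such sequences. So do the algorithms above in the colour ordering, if each pass and each restart is counted as a step. The construction below consists of disjoint copies of the chain in \cite{lower}.

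\begin{theorem}\label{thm:lower}
There is a constant $c_D>0$ with the following property. For every $L\in\mathbb{N}$ and every grid with $n_1$ divisible by $L$, there is a $V\in\mathcal{C}^\infty$ which satisfies Assumption~\ref{ass} with $p=3$ and $R=1$, has $V(0)-\inf V\le n$, and is such that every zero-respecting sequence obeys
\begin{align*}
|\nabla V(\bx^k)|_2\ge c_DL^{-1/2}\qquad(0\le k<L).
\end{align*}
\end{theorem}
\begin{proof}
Fix smooth, bounded, nonnegative and nondecreasing functions $\chi$ and $\phi$ whose derivatives of all orders are bounded. Choose them so that $\chi=0$ on $(-\infty,\frac12]$, $\chi(1)\ge1$, and $\phi'\ge1$ on $[-1,1]$. With $x_0=1$, let
\begin{align*}
W(x_1,\dots,x_L)=\sum_{j=1}^L\big(\chi(-x_{j-1})\phi(-x_j)-\chi(x_{j-1})\phi(x_j)\big).
\end{align*}
Cut the grid into $n/L$ segments of length $L$ along the first axis, and let $V$ be $c_D$ times the sum of one copy of $W$ for each segment. If $c_D$ is small, the derivative bounds and the bound on the gap hold for all $L$.

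If $x_j=0$ for all $j\ge l$, where $l\ge1$, then the terms of $W$ with index above $l$ vanish in a neighbourhood of that point. So do all partial derivatives involving an index above $l$. By induction, $\bx^k$ is supported on the first $k$ pixels of each segment.

For $k<L$, each segment therefore has a first index $j\ge1$ with $|x_j|<1$. For this index $|x_{j-1}|\ge1$, and
\begin{align*}
-\partial_jW=\chi(-x_{j-1})\phi'(-x_j)+\chi(x_{j-1})\phi'(x_j)+\chi'(-x_j)\phi(-x_{j+1})+\chi'(x_j)\phi(x_{j+1}),
\end{align*}
where the last two terms are absent if $j=L$. All terms are nonnegative, and one of the first two is at least 1. Hence $\|\nabla V(\bx^k)\|^2\ge c_D^2n/L$.
\end{proof}

Taking $L$ of order $\eps^{-2}$ shows that, on large grids, a zero-respecting method which visits all $n$ pixels at each step has a worst-case cost of at least a constant times $n\eps^{-2}$. Among such methods the rate of \cite{rls} is optimal, however smooth the energy is. Algorithm~\ref{alg:tile} avoids this cost because each of its steps visits only a few tiles.

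\subsection{The Euler's elastica problem}

The denoising and inpainting energies of \cite{rls} with quadratic fidelity have $D=2$ and the form
\begin{align*}
\sum_{i\in\Omega_0}(u_i-g_i)^2+J(\bu),\qquad J(\bu)=\sum_{i\in\Omega}\big(a+b\,\mathcal{K}_i(\bu)^2\big)\,\mathcal{G}_i(\bu).
\end{align*}
Here $\bg$ is the data, known on $\Omega_0\subset\Omega$, and $a,b>0$. The factors $\mathcal{G}_i>0$ and $\mathcal{K}_i$ are finite difference approximations of the smoothed gradient norm and the smoothed curvature. Each summand of $J$ is a nonnegative $\mathcal{C}^\infty$ function of a $3\times3$ block of pixels, so we may take $R=2$.

Assumption~\ref{ass} asks for derivative bounds on all of $\R^\Omega$, so we truncate the regularizer outside the relevant range of grey values. Let $s:\R\to\R$ be a fixed smooth function which is the identity on $[-1,2]$ and whose derivative has compact support. Applying $s$ pixelwise, define
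\begin{align}
V(\bu)=\sum_{i\in\Omega_0}(u_i-g_i)^2+J(s(\bu)).\label{eq:elastica}
\end{align}
This agrees with the original energy on $[-1,2]^\Omega$.

\begin{corollary}\label{cor:elastica}
Let the data and the initial image have values in $[0,1]$, and let $0<\eps\le1$. For the energy \eqref{eq:elastica}, an image with $|\nabla V|_2\le\eps$ can be computed in $Cn\eps^{-7/4}$ local operations, and an image with $|\nabla V|_1\le\eps$ in $C\eps^{-5/3}$ full sweeps. The constant depends on $a$, $b$, $s$, the smoothing parameter and the grid spacing, but not on $n$.
\end{corollary}
\begin{proof}
The summands of $J$ are evaluated on a fixed compact set, and each pixel enters at most nine of them. The partial derivatives of $V$ of orders 2, 3 and 4 are thus bounded independently of $n$. Also $V\ge0$ and $V(\bu^0)\le Cn$. After dividing $V$ by a constant, apply Theorem~\ref{thm:main} with $p=3$ and $D=q=2$, and Theorem~\ref{thm:sweeps} with $p=3$.
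\end{proof}

\rem The corollary concerns growing images at a fixed grid spacing. If a fixed domain is refined instead, the derivative bounds depend on the spacing, as does the Lipschitz constant in \cite{rls}.

\section{Conclusion}

For non-convex energies on a grid with finite dependency radius, bounded second and third derivatives and an energy gap of order $n$, we have shown that the exponent in the cost $n\eps^{-2}$ of descent methods can be lowered while the cost stays linear in $n$. For the mean absolute gradient, a pixelwise speed limit gives the exponent $7/4$, or $5/3$ with bounded fourth derivatives. For the root mean square gradient, zero-respecting full-image steps cannot improve on the exponent 2. An adaptive ordering based on dry friction does, and on two-dimensional images it gives $9/5$ and $7/4$, respectively.

Several questions remain. Theorem~\ref{thm:lower} counts steps, and we have no lower bound on local operations that matches Theorem~\ref{thm:main}. In particular, we do not know whether the dependence of the exponent on $D$ is necessary for $q>1$. Our proof gives no improvement if the tolerance must be met at every single pixel, and it does not cover non-differentiable fidelity terms. Finally, the constants have not been optimized and the algorithms have not been tested numerically, so their practical value is still to be determined.

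\end{document}
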